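# Exact Unimodality Constraints for Lattice Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to force a sum of lattices to be unimodal without ruling out any sum that is unimodal. Zhao et al. (2022) gave necessary and sufficient linear constraints for one lattice, but only sufficient ones for ensembles. We give necessary and sufficient linear constraints for every ensemble. With $D$ inputs, an odd number $V$ of centered knots per input, and treewidth $w$, they number at most $D(2V-3)^{w+1}$. We prove, with no complexity assumption, that the base $2V-3$ is optimal, even when each lattice has two inputs. For one lattice, we lower the number of constraints from about $(2V-3)^D$ to $(2D+1)V^D$. We also determine exactly when constraining each lattice separately loses nothing, and show that the exact constraints preserve universal approximation.

## 1 Introduction

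We address the problem of describing all parameter values for which a lattice ensemble
$$u(x)=\sum_{t=1}^T u_t(x_{E_t}) \tag{1}$$
is *unimodal*, that is, non-increasing along every ray from the origin. Each $u_t$ is an interpolated look-up table on a subset $E_t$ of the $D$ inputs. We want a description that is linear, exact and small.

Such functions are the output layer of the global optimization networks (GONs) of Zhao et al. (2022). Their main result, Lemma 1, is an exact description for $T=1$. One lattice is too large when $D$ is large, so they use ensembles and require each $u_t$ to be unimodal (their Prop. 5). This is only sufficient, since one term may rise along a ray while another falls faster. Treating (1) as one large lattice restores exactness, at the price of about $(2V-3)^D$ inequalities.

We show that the exponent $D$ can be replaced by one plus the treewidth of the sets $E_t$ (Theorem 1), and that no linear description has a smaller base (Theorem 2). Table 1 compares the counts. We then identify the architectures for which separate constraints are exact (Theorem 3), and those for which they become exact as the grid is refined (Theorem 4).

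**Table 1:** Number of inequalities in exact descriptions. The first row is a gain for $V\ge5$ and large $D$.

| | Zhao et al. (2022) | This paper |
|---|---|---|
| One lattice | $(2V-3)^D$ | $(2D+1)V^D$ |
| Ensemble of treewidth $w$ | $(2V-3)^D$ | $D(2V-3)^{w+1}$ |
| Worst-case lower bound, $D\le 2^{\varepsilon w}$ | none | $(2V-3)^w/w^{O(1)}$ |

The paper is theoretical, and we leave experiments to future work. The Appendix contains all proofs.

## 2 Related Work

Our results draw on shape constraints for lattices and on extended formulations of polyhedra.

### 2.1 Closest Related Work on Unimodal Lattices

Canini et al. (2016) built monotonic ensembles by constraining each lattice. Gupta et al. (2020) gave sufficient, coordinatewise constraints for a lattice to be unimodal. Zhao et al. (2022) obtained exact constraints by observing that the radial derivative of a lattice is multilinear on each cell. We start from that observation. We know of no later sharpening of their criterion.

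### 2.2 Closest Related Work on Extended Formulations

Dynamic programming over a tree decomposition is classical (Bertelè & Brioschi, 1972), as is its expression as a linear program (Kolman & Koutecký, 2015; Bienstock & Muñoz, 2018). Theorem 1(a) applies this method to a suitable finite alphabet.

Our lower bound uses the factorization argument of Yannakakis (1991) and a submatrix of the matrix studied by Fiorini et al. (2015). The rank estimate we need, Lemma 4, is a variant of the bounds of Chan et al. (2013) and Lee et al. (2015, Sec. 7). We prove it with the partition argument of Göös et al. (2016) and claim no novelty for it. The grouping of variables in Theorem 2(b) follows Lokshtanov et al. (2011). The new step in Theorem 2 is Lemma 2, which simulates arbitrary local functions by radial derivatives of two-input lattices.

Acyclicity governs local-to-global consistency for distributions, relations and multisets (Vorob'ev, 1962; Beeri et al., 1983; Atserias & Kolaitis, 2020). Our treatment of cyclic architectures follows the case split of Atserias & Kolaitis. For lattices, acyclicity turns out not to be enough.

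## 3 Unimodal Lattice Ensembles

### 3.1 Lattice Ensemble Review

Input $d\in[D]$ has a finite set $K_d\subset\mathbb R$ of $V_d\ge2$ knots. A *knot interval* joins two consecutive knots, and a *cell* is a product of knot intervals. A *lattice* on $E\subseteq[D]$ is a continuous function of $x_E$ that is affine in each variable on each cell. Its parameters are its values on $\prod_{d\in E}K_d$.

An *architecture* $H$ is a list of nonempty sets $E_1,\dots,E_T$ covering $[D]$. An *ensemble* is a sum (1) of lattices on these sets.

Fix $s\in[D]$, and assume $0\in K_d$ for $d\le s$. We call $u$ *unimodal* if, for every $x$ in its domain,
$$t\mapsto u(tx_1,\dots,tx_s,x_{s+1},\dots,x_D)$$
is non-increasing on $[0,1]$. As in Zhao et al., the last $D-s$ inputs are held fixed.

An *exact description* is a system of linear inequalities and equations in the parameters and in auxiliary real variables. It must be solvable in the auxiliary variables exactly when $u$ is unimodal. Its *size* is its number of inequalities.

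### 3.2 Definition of Flags

For $d\le s$, a *flag* of input $d$ is either the knot $0$, or a pair $(v,J)$ of a nonzero knot $v$ and a knot interval $J$ with endpoint $v$. For $d>s$, the flags are the knots. Let $A_d$ be the set of flags, $q_d=|A_d|$, and $A_E=\prod_{d\in E}A_d$. Write $\kappa(a)$ for the knot of a flag, applied coordinatewise to tuples.

For *centered integer knots* $K_d=\{-n_d,\dots,n_d\}$ and $d\le s$, we have $q_d=2V_d-3$.

For a one-input lattice $f$ and a flag $a$, define
$$P_af=f(\kappa(a)),\qquad R_af=\begin{cases}v\cdot(\text{slope of }f\text{ on }J)&\text{if }a=(v,J),\\0&\text{otherwise.}\end{cases}$$
For a lattice $u$ on $E$ and $a\in A_E$, let $L_du(a)$ be $R_{a_d}$ applied to $u$ in input $d$, with the other inputs fixed at their knots in $\kappa(a)$. Put $Lu(a)=\sum_{d\in E}L_du(a)$.

**Lemma 1 (Zhao et al., 2022):** A lattice $u$ on $E$ is unimodal if and only if $Lu(a)\le0$ for all $a\in A_E$.

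They state this for integer knots, with a bit $\delta_d$ selecting the interval $J$. For an ensemble, linearity gives
$$Lu(a)=\sum_t Lu_t(a_{E_t}). \tag{2}$$

### 3.3 Exact Constraints for Ensembles

A *tree decomposition* of $H$ is a rooted tree with *bags* $B_i\subseteq[D]$ such that every $E_t$ lies in a bag, and the bags containing any given input form a subtree. Its *width* is $\max_i|B_i|-1$. The *treewidth* of $H$ is the least possible width. By merging nested adjacent bags, one may assume there are at most $D$ bags.

Let $S_i$ be the intersection of $B_i$ with its parent bag, with $S_{\rm root}=\emptyset$. Assign each $u_t$ to one bag containing $E_t$, and let $U_i$ be the sum of the lattices assigned to $B_i$.

**Theorem 1:** Take any knots, any $s\in[D]$, and any tree decomposition of $H$.

(a) An ensemble $u$ is unimodal if and only if there are functions $\mu_i:A_{S_i}\to\mathbb R$, with $\mu_{\rm root}=0$, such that
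$$LU_i(a)+\sum_{j\text{ child of }i}\mu_j(a_{S_j})\le\mu_i(a_{S_i})\qquad\text{for all }i\text{ and all }a\in A_{B_i}. \tag{3}$$
Hence an architecture of treewidth $w$ has an exact description of size at most $D(\max_dq_d)^{w+1}$.

(b) Let $c_d=V_d$ if $d$ lies in only one bag, and $c_d=q_d$ otherwise. There is an exact description of size at most
$$\sum_i\Big(\prod_{d\in B_i}c_d+2|B_i|\prod_{d\in B_i}V_d\Big).$$
For one lattice, this is $(2D+1)\prod_dV_d$.

Lemma 1 is the one-bag case of (a). As an example, with $61$ inputs and $V=3$, any architecture of treewidth two needs at most $1647$ inequalities, where Lemma 1 lists $3^{61}$.

To train a GON $u(c(x))$ under (3), one treats the values of the $\mu_i$ as extra variables. The constraints remain linear, and $c^{-1}(0)$ remains a global maximizer.

### 3.4 The Base $2V-3$ Is Optimal

Part (b) lowers the base from $2V-3$ to $V$ for one lattice. This is impossible for ensembles.

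**Theorem 2:** Fix an odd $V\ge3$ and put $q=2V-3$. Let $s=D$, and give every input $V$ centered integer knots.

(a) For every $\varepsilon>0$ there is a constant $C$ with the following property. For all large $w$, some architecture of two-input lattices, with treewidth at most $w$ and $D\le2^{\varepsilon w}$, has no exact description of size less than $q^w/w^C$. In particular, no size bound $D^{O(1)}(q-\delta)^w$ holds for any $\delta\in(0,1)$.

(b) Deciding whether an ensemble of two-input lattices with rational parameters is unimodal is coNP-complete. Under the Strong Exponential Time Hypothesis, it cannot be decided in time $(q-\delta)^w$ times a polynomial in the input length, even given a decomposition of width $w$.

(c) For one lattice with $D\ge2$ inputs, every exact description without auxiliary variables has size at least $q^{D-1}-1$.

By (c), the saving in Theorem 1(b) cannot be had by deleting redundant inequalities from Lemma 1.

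The obstacle in proving Theorem 2 is that $Lu$ is far from an arbitrary function of the flags: a lattice with $k$ inputs has $q^k$ flag tuples but only $V^k$ parameters. The next lemma overcomes this with extra inputs.

**Lemma 2:** Use the setting of Theorem 2. Let $\mathcal I$ be a family of nonempty sets of inputs, with union $X$. For each $I\in\mathcal I$ and each $\alpha\in A_I\setminus\{0\}$, add an input $y_{I,\alpha}$ and the pairs $\{d,y_{I,\alpha}\}$ for $d\in I$. There is a map $a\mapsto\hat a$, extending each $a\in A_X$ to the new inputs, with the following property. For every
$$h(a)=\sum_{I\in\mathcal I}h_I(a_I)\qquad\text{with }h_I(0)=0,$$
some ensemble $u_h$ on these pairs satisfies
$$h(a)=Lu_h(\hat a)=\max_bLu_h(a,b)\qquad\text{for all }a\in A_X,$$
where $b$ ranges over flag tuples of the new inputs. If the sets $I$ have bounded size and the $h_I$ are rational, then $u_h$ is computable in polynomial time.

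## 4 Relation to Constraining Each Lattice

In this section $s=D$. An ensemble is *termwise unimodal* if it can be written in some way as a sum of unimodal lattices on $E_1,\dots,E_T$. These are the ensembles that Zhao et al. train.

We assume that no $E_t$ is contained in another. Absorbing the smaller lattice into the larger one changes neither class of functions. We call $H$ *acyclic* if it has a tree decomposition whose bags are exactly $E_1,\dots,E_T$.

### 4.1 When Termwise Constraints Are Exact

**Theorem 3:** Take centered integer knots, with $V_d$ allowed to depend on $d$. Every unimodal ensemble on $H$ is termwise unimodal if and only if both of the following hold:

1. $H$ is acyclic.
2. $V_d=3$ for every input $d$ that lies in two or more of the sets $E_t$.

Two lattices are enough to see why the second condition is needed. Write $x_+=\max(x,0)$. On $[-2,2]\times[-1,1]^2$, the ensemble
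$$\min(x_+,1)\,y_++(x-1)_+\,z_+-2x_+$$
is unimodal. To split it into unimodal functions of $(x,y)$ and of $(x,z)$, one must move $\log x$ from one term to the other on $1<x<2$. No finite grid can represent that function.

### 4.2 Universal Approximation

Let $\mathcal F_H$ be the set of unimodal functions on $[-1,1]^D$ of the form $\sum_tf_t(x_{E_t})$, with each $f_t$ continuous.

**Theorem 4:**

(a) For every $H$ and every $f\in\mathcal F_H$, there are unimodal ensembles $u_n$ on $H$, with knots $\{j/n:|j|\le n\}$, that converge uniformly to $f$.

(b) If $H$ is acyclic, the $u_n$ can be chosen termwise unimodal. Otherwise, some unimodal ensemble on $H$ has positive uniform distance from the set of all sums of unimodal functions on $E_1,\dots,E_T$.

So on a cyclic architecture, termwise constraints cause an approximation error that more knots cannot remove. The constraints (3) cause no such error.

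## 5 Conclusions

We extended the exact unimodality criterion for one lattice to all lattice ensembles, with the optimal exponential dependence on treewidth. For bounded $V$ and treewidth, the number of constraints is linear in $D$. Constraining each lattice separately is exact only for acyclic architectures whose shared inputs have three knots, and it is exact in the limit only for acyclic architectures.

## A Proofs

We write $\mathbf 1[\cdot]$ for an indicator.

### A.1 The Constraints Are Necessary and Sufficient

We first repeat the argument of Zhao et al. for arbitrary knots.

**Proof of Lemma 1.** On a closed cell $\prod_dJ_d$, the lattice equals a polynomial $p$ that is affine in each variable. Its radial derivative $\sum_{d\le s}x_d\partial_dp$ is also affine in each variable, so it is the multilinear interpolation of its corner values. A corner $v$ determines a flag tuple $a$, with $a_d=(v_d,J_d)$ when $d\le s$ and $v_d\ne0$. The value at that corner is $Lu(a)$. Every flag tuple arises in this way.

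If $u$ is unimodal, the radial derivative is nonpositive inside each cell, and so at its corners. Conversely, if $Lu\le0$, the radial derivative is nonpositive on each closed cell. Every ray splits into finitely many segments that each lie in a closed cell, and $u$ is non-increasing on each. ∎

**Proof of Theorem 1.** (a) Suppose (3) holds. Fix $a\in A_{[D]}$ and sum (3) over all bags. Each non-root $\mu_i$ cancels, and (2) gives $Lu(a)\le0$. Lemma 1 shows that $u$ is unimodal.

Conversely, let $u$ be unimodal. Let $Q_i$ be the sum of $LU_k$ over all nodes $k$ in the subtree rooted at $i$. For non-root $i$, define
$$\mu_i(b)=\max\{Q_i(a):a\in A_{[D]},\ a_{S_i}=b\}.$$
The inputs in the subtree of a child $j$ of $i$ meet $B_i$ exactly in $S_j$. Subtrees of different children share no input outside $B_i$. So the left side of (3) is the maximum of $Q_i$ over all extensions of $a\in A_{B_i}$. For non-root $i$, this is at most $\mu_i(a_{S_i})$. At the root it is at most $\max Lu\le0$.

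Each of the at most $D$ bags contributes $|A_{B_i}|$ inequalities, which gives the size bound.

(b) Call $d\in B_i$ *private* if it lies in no other bag. For each private $d$ and each $v\in\prod_{e\in B_i}K_e$, add a variable $z_{i,d}(v)$ and the constraints
$$z_{i,d}(v)\ge L_dU_i(a)\qquad\text{whenever }\kappa(a)=v.$$
The right side depends only on $v$ and $a_d$, so these are at most two inequalities. Now replace $L_dU_i(a)$ by $z_{i,d}(\kappa(a))$ in (3).

The new system implies (3). Conversely, if (3) holds, take each $z_{i,d}(v)$ as small as allowed. The private flags at $v$ can be chosen independently to attain all these values, so the new system holds.

A private input lies in no $S_j$. Thus the modified inequality (3) depends on a private flag only through its knot, and bag $i$ has at most $\prod_{d\in B_i}c_d$ such inequalities. ∎

### A.2 Two-Input Lattices Simulate All Local Functions

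Here every input has knots $\{-n,\dots,n\}$ and the same flag set $A$. Let $b^*=(1,[0,1])$ if $n=1$, and $b^*=(1,[1,2])$ if $n\ge2$. Lemma 2 rests on a supporting lemma that detects one flag tuple.

**Lemma 3:** Let $I$ be a set of inputs, $y$ another input, and $\alpha\in A_I\setminus\{0\}$. There is a rational ensemble $G_\alpha$ on the pairs $\{d,y\}$, $d\in I$, such that

- $LG_\alpha(a,0)=0$ for all $a$;
- $LG_\alpha(\alpha,b^*)=1$;
- $LG_\alpha(a,b)\le0$ for all $(a,b)\ne(\alpha,b^*)$.

**Proof.** For each flag $c\in A$, we construct a rational lattice $g_c(x,y)$ with three properties:

1. $Lg_c\le0$, and $Lg_c(a,0)=0$ for all $a\in A$.
2. $Lg_c(a,b^*)=0$ if and only if $a=c$.
3. If $c\ne0$, then $Lg_c(a,b)<0$ whenever $b\notin\{0,b^*\}$.

Given these, put
$$G_\alpha=|y|+M\sum_{d\in I}g_{\alpha_d}(x_d,y).$$
The term $|y|$ contributes $|\kappa(b)|$ to $LG_\alpha$, which gives the first two claims. Suppose $b\ne0$ and $(a,b)\ne(\alpha,b^*)$. Then some $Lg_{\alpha_d}(a_d,b)$ is negative. This follows from property 2 if $b=b^*$, and otherwise from property 3 and $\alpha\neq0$. A large integer $M$ gives the third claim.

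*Construction for $n=1$.* The three numbers $(P_a+R_a)f$ are $f(0)$, $2f(1)-f(0)$ and $2f(-1)-f(0)$. So we can choose $f$ with $(P_a+R_a)f=-\mathbf 1[a\ne c]$. Let
$$g_c=f(x)\,y_+-(-y)_+.$$
When $\kappa(b)$ is $1$, $0$ or $-1$, the value $Lg_c(a,b)$ is $-\mathbf 1[a\ne c]$, $0$ or $-1$, respectively.

*Construction for $n\ge2$.* We first choose one-input lattices $\varphi,\psi$ such that, for all $a\in A$,
$$R_a\varphi\le P_a\psi,\quad\text{with equality exactly when }a=c, \tag{4}$$
$$(P_a+R_a)\psi\ge0,\quad\text{strictly if }c\ne0. \tag{5}$$

If $c=0$, take $\varphi=0$ and $\psi=|x|$.

If $c=(v,J)$, let $v'$ be the other endpoint of $J$. Take $\psi=1$ if $|v'|<|v|$. Otherwise take $\psi(j)=3^{|j|}$ at the knots. In both cases $P_a\psi>0$ and $R_a\psi\ge0$, so (5) holds. Let $\varphi(0)=0$, and let $\varphi$ have slope $\psi(v)/v$ on $J$ and slope zero elsewhere. Then $R_c\varphi=P_c\psi$. The only other flag at which $R_a\varphi$ can be nonzero is $(v',J)$. There it equals $\psi(v)v'/v$. This is less than $\psi(v')$, because $v'/v<1$ in the first case and $v'/v\le2<3$ in the second. So (4) holds.

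Let $\zeta(0)=0$, and let $\zeta(y)$ have slope $0$ on $[1,2]$ and slope $\operatorname{sign}(y)$ elsewhere. Define
$$g_c=\varphi(x)\min(y_+,1)-\psi(x)(y-1)_+-M'\zeta(y).$$
With $b'=(2,[1,2])$, the product rule gives
$$\begin{aligned}
Lg_c(a,0)&=0,\\
Lg_c(a,b^*)&=R_a\varphi-P_a\psi,\\
Lg_c(a,b')&=(R_a\varphi-P_a\psi)-(P_a+R_a)\psi.
\end{aligned}$$
Every other flag $b$ has $R_b\zeta\ge1$, so $Lg_c(a,b)<0$ there for a large integer $M'$. Properties 1–3 now follow from (4) and (5). ∎

**Proof of Lemma 2.** In $\hat a$, give $y_{I,\alpha}$ the flag $b^*$ if $a_I=\alpha$, and the flag $0$ otherwise. Write $|\alpha|=\sum_{d\in I}|\kappa(\alpha_d)|$, which is at least $1$ for $\alpha\neq0$. With $C_0=\max_{I,\alpha}|h_I(\alpha)|$, set
$$u_h=\sum_{I\in\mathcal I}\Big(\sum_{\alpha\ne0}\big(h_I(\alpha)+C_0|\alpha|\big)\,G_\alpha(x_I,y_{I,\alpha})-C_0\sum_{d\in I}|x_d|\Big).$$
Each $G_\alpha$ has a nonnegative coefficient and its own new input. By Lemma 3, $\max_bLG_\alpha(a_I,b)=\mathbf 1[a_I=\alpha]$, and $\hat a$ attains all these maxima together.

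The contribution of $I$ to the maximum is therefore $h_I(a_I)+C_0|a_I|-C_0|a_I|=h_I(a_I)$. This also holds for $a_I=0$, since $h_I(0)=0$.

For bounded $|I|$, only finitely many fixed rational ensembles $G_\alpha$ are used. So the construction takes polynomial time. ∎

### A.3 No Linear Description Has a Smaller Base

We need the following rank estimate, whose sources are given in Sec. 2.2. Let $\Omega$ be a set of size $N\ge2$. For $\sigma\in\{0,1\}^{[m]\times\Omega}$ and $a\in\Omega^m$, let
$$k(\sigma,a)=\sum_{i=1}^m\sigma(i,a_i).$$

**Lemma 4:** Fix $m\ge2$. Suppose that
$$(k(\sigma,a)-1)^2=\sum_{j=1}^rF_j(\sigma)\Gamma_j(a)$$
for all $\sigma$ and $a$, with $F_j,\Gamma_j\ge0$. Then $r\ge c_m(N/\log N)^m$, where $c_m>0$ depends only on $m$.

**Proof.** Drop any $F_j$ that is identically zero, and rescale so that each $p_j=2^{-mN}F_j$ is a probability distribution. The left side is at most $m^2$. Averaging over $\sigma$ therefore gives $\sum_j\Gamma_j(a)\le m^2$.

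For a measure $p$ on the tables $\sigma$, put
$$\lambda_a(p)=p\{k(\sigma,a)=0\}-4\,p\{k(\sigma,a)=1\}.$$
Let $\gamma=2^{-m}/(3m^2)$. Since $(k-1)^2$ is $1$ at $k=0$ and $0$ at $k=1$,
$$\sum_j\Gamma_j(a)\lambda_a(p_j)=2^{-m}=3\gamma m^2. \tag{6}$$

*Terms with $\max F_j>r/\gamma$.* These have $\Gamma_j(a)\le\gamma m^2/r$ for every $a$. Together they contribute at most $\gamma m^2$ to (6).

*The other terms.* Choose $\rho\in(1/2,1)$, depending only on $m$, with this property: for $1\le l\le m$, any distribution on $\{0,1\}^l$ with all probabilities at most $\rho^l$ has all its probabilities within a factor $4$ of each other. Any $\rho$ close enough to $1/2$ works.

Fix $p=p_j$ with $\max F_j\le r/\gamma$. Start with the set $Z$ of all tables. While $p(Z)>\gamma$, choose a set of positions $J\subseteq[m]\times\Omega$ and a pattern $z$ with
$$p(\sigma_J=z\mid Z)\ge\rho^{|J|},$$
taking $|J|$ as large as possible. The empty set always qualifies. Remove the piece $Y=Z\cap\{\sigma_J=z\}$ from $Z$. Each piece is nonempty, so the process ends.

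For each piece, $\gamma\rho^{|J|}\le p(\sigma_J=z)\le(r/\gamma)2^{-|J|}$. Hence
$$|J|\le\Lambda:=\frac{\log(r/\gamma^2)}{\log(2\rho)}.$$
By maximality of $|J|$, any pattern on $l\ge1$ positions outside $J$ has probability less than $\rho^l$ given $Y$.

Suppose that at least one position $(i,a_i)$ lies outside $J$. We claim that $\lambda_a(p|_Y)\le0$, where $p|_Y$ is the restriction of $p$ to $Y$. If $z$ has a $1$ at some position $(i,a_i)\in J$, then $k=0$ is impossible on $Y$. Otherwise, consider the positions $(i,a_i)$ outside $J$. By the choice of $\rho$, the all-zero pattern there is at most four times as likely as any one pattern with a single $1$. This proves the claim.

The fraction of $a\in\Omega^m$ with all $m$ positions in $J$ is at most $(\Lambda/N)^m$. For these $a$ we use $\lambda_a(p|_Y)\le p(Y)$. The final set $Z$ has mass at most $\gamma$. Summing over the pieces gives
$$\lambda_a(p_j)\le\gamma+\beta_j(a),$$
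where $\beta_j\ge0$ has average at most $(\Lambda/N)^m$ over $a$.

Averaging (6) over $a$ now yields
$$3\gamma m^2\le2\gamma m^2+m^2r(\Lambda/N)^m,$$
so $r\ge\gamma(N/\Lambda)^m$. If $r\le N^m$, then $\Lambda=O_m(\log N)$ and the lemma follows. If $r>N^m$, it is immediate. ∎

**Proof of Theorem 2.** The architecture of Lemma 2 has a decomposition of width $|X|$, with root bag $X$ and one leaf $X\cup\{y\}$ for each new input $y$. By Lemmas 1 and 2, $u_h$ is unimodal if and only if $h\le0$.

(a) Fix $m\ge2$ with $2(\log_2q)/m<\varepsilon$, and let $\ell=\lfloor w/m\rfloor$. Take disjoint blocks $X_1,\dots,X_m$ of $\ell$ inputs each. Apply Lemma 2 with $\mathcal I=\{X_i\cup X_j:i<j\}$. The treewidth is at most $w$, and for large $w$,
$$D\le w+m^2q^{2\ell}\le2^{\varepsilon w}.$$

Let $\Omega=A^\ell\setminus\{0\}$, so $N=q^\ell-1$. Write $a=(a_1,\dots,a_m)$ by blocks. Given a table $\sigma$, put $\sigma(i,0)=0$ and
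$$h_\sigma(a)=-\Big(\sum_{i=1}^m\sigma(i,a_i)-\mathbf 1[a_1\ne0]\Big)^2.$$
After expanding the square, each term depends on at most two blocks and vanishes when they are zero. So Lemma 2 applies. Since $h_\sigma\le0$, it gives a unimodal ensemble $u_\sigma$, and
$$-Lu_\sigma(\hat a)=(k(\sigma,a)-1)^2\qquad\text{for }a\in\Omega^m. \tag{7}$$

Take an exact description of size $r$. For each $a$, the linear function $-Lu(\hat a)$ of the parameters is nonnegative on its feasible set. By Farkas' lemma, it equals on that set a nonnegative constant plus a nonnegative combination of the $r$ slacks. The coefficients depend only on $a$.

For each $\sigma$, evaluate this identity at one fixed feasible point lying over $u_\sigma$. This writes (7) in the form of Lemma 4, with $r+1$ terms. Therefore
$$r+1\ge c_m(N/\log N)^m\ge c'q^w/w^m,$$
with $c'>0$ independent of $w$. We may take $C=m+1$.

To rule out a bound $D^K(q-\delta)^w$, choose $\varepsilon$ with $2^{\varepsilon K}(q-\delta)<q$.

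(b) A flag tuple with $Lu>0$ certifies that $u$ is not unimodal, so the problem is in coNP.

Fix $k$ and $\ell$, and let $\beta=\lfloor\ell\log_2q\rfloor$. Given a $k$-CNF formula with $\nu$ variables, split the variables into $\lceil\nu/\beta\rceil$ groups of size at most $\beta$. Represent each group by $\ell$ inputs, through a surjection from $A^\ell$ onto its truth assignments. Add an input $*$ and put
$$h(a)=\mathbf 1[a_*\ne0]\,\big(1-\text{number of clauses violated by }a\big).$$
This is a sum of terms on at most $k\ell+1$ inputs, each vanishing at $0$. Lemma 2 builds $u_h$ in polynomial time. It fails to be unimodal exactly when the formula is satisfiable. Taking $k=3$ proves coNP-hardness.

The decomposition has width at most $\ell\lceil\nu/\beta\rceil+1$. Choose $\ell$, depending only on $q$ and $\delta$, so that $\theta=(q-\delta)^{\ell/\beta}<2$. An algorithm with the stated running time would then solve $k$-SAT in time $\theta^\nu$ times a polynomial, with the same $\theta$ for every $k$. The Strong Exponential Time Hypothesis (Impagliazzo & Paturi, 2001) states that no such $\theta<2$ exists.

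(c) The cone $\{Lu\le0\}$ is full-dimensional, since $-\sum_d|x_d|$ satisfies all its nontrivial inequalities strictly. Apply Lemma 3 with $I=[D-1]$ and $y=x_D$. For each of the $q^{D-1}-1$ nonzero tuples $\alpha$, the lattice $G_\alpha$ violates the inequality at $(\alpha,b^*)$ and no other. These inequalities therefore define distinct facets, and each facet needs its own inequality. ∎

### A.4 Termwise Constraints Need Acyclicity and Three Knots

We begin with two observations for $s=D$.

First, every solution of (3) has
$$\mu_i(0)=0\quad\text{for all }i. \tag{8}$$
Indeed, (3) at $a=0$ reads $\sum_{j\text{ child of }i}\mu_j(0)\le\mu_i(0)$. Induction from the leaves shows that all these values are nonnegative. Induction from the root then shows that they vanish.

Second, on three knots $\{-n_d,0,n_d\}$ the flags correspond to the knots, and
$$LW(v)=\sum_{d:\,v_d\ne0}\big(W(v)-W(v|_{v_d=0})\big). \tag{9}$$
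So $LW=g$ has a solution whenever $g(0)=0$. Set $W(0)=0$ and solve (9) by induction on the number of nonzero coordinates.

The next lemma handles cyclic architectures.

**Lemma 5:** If $H$ is not acyclic, there is a nonzero function $h:\{0,1\}^D\to\mathbb Z_{\ge0}$ of the form $\sum_th_t(z_{E_t})$, with every $h_t(0)=0$, such that every pattern on every $E_t$ extends to a zero of $h$.

**Proof.** Join two inputs by an edge if some $E_t$ contains both. By Beeri et al. (1983, Theorem 3.4), $H$ is acyclic if and only if this graph is chordal and each of its cliques lies in some $E_t$. So there are two cases.

Suppose the graph has a chordless cycle $1,\dots,k$ with $k\ge4$. Take
$$h(z)=\sum_{i<k}|z_i-z_{i+1}|-|z_1-z_k|.$$
This is nonnegative and nonzero, and it vanishes when $z_1,\dots,z_k$ is monotone. Each $E_t$ contains at most two vertices of the cycle. Any pattern on two positions extends to a monotone sequence.

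Otherwise, take a minimal clique $\{1,\dots,k\}$ that lies in no $E_t$. Then $k\ge3$. With $e_i$ the unit vectors, take
$$h(z)=\mathbf 1[z_{[k]}=e_1]+\mathbf 1[z_{[k]}=e_2+e_3].$$
In the multilinear expansion of $h$, the coefficient of $z_1\cdots z_k$ is $(-1)^{k-1}+(-1)^{k-2}=0$. By minimality, every other monomial is supported in some $E_t$. Each $E_t$ omits a coordinate in $[k]$. Two patterns on $[k]$ that differ only in that coordinate cannot both have $h>0$. This gives the extension property.

In both cases $h(0)=0$, so we can subtract constants to make every $h_t(0)=0$. ∎

**Proof of Theorem 3.** *The conditions are sufficient.* Let $u$ be unimodal. Apply Theorem 1 with bags $E_i$ and $U_i=u_i$. Every input in $S_i$ has three knots. By (8) and (9), there is a lattice $W_i$ on $S_i$ with $LW_i=\mu_i$. Take $W_{\rm root}=0$. The lattices
$$\tilde u_i=u_i+\sum_{j\text{ child of }i}W_j-W_i \tag{10}$$
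sum to $u$. By (3) and Lemma 1, each is unimodal.

*Acyclicity is necessary.* Suppose $H$ is not acyclic, and take $h$ from Lemma 5. By (9), there are lattices $W_t$ on $E_t$, with the coarse knots $\{-n_d,0,n_d\}$, such that
$$LW_t(v)=-h_t\big((\mathbf 1[v_d>0])_{d\in E_t}\big).$$
Their sum $u$ is unimodal by Lemma 1. It is also an ensemble on the original knots.

Identify $z\in\{0,1\}^D$ with the unique flag tuple at the vertex $(n_dz_d)_d$. For either set of knots, $Lu(z)=-h(z)$.

Suppose $u=\sum_tu_t$ with $Lu_t\le0$. At a zero of $h$, every $Lu_t$ must vanish. By the extension property, $Lu_t(z_{E_t})=0$ for all $z$ and $t$. Then $h=0$, a contradiction.

*Three knots are necessary.* Let $H$ be acyclic, and let a shared input $x$ have at least five knots. Two adjacent bags, say $E_1$ and $E_2$, contain $x$. Choose inputs $y\in E_1\setminus E_2$ and $z\in E_2\setminus E_1$. The bags containing $y$ and those containing $z$ lie on opposite sides of this tree edge, so no $E_t$ contains both.

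Let $f(x)=\min(x_+,1)$ and $g(x)=(x-1)_+$. Let $\bar y=y_+/n_y$ and $\bar z=z_+/n_z$. The ensemble
$$u=f(x)\bar y+g(x)\bar z-2x_+$$
has radial derivative
$$(xf'+f)\bar y+(xg'+g)\bar z-2x_+.$$
The two brackets are nonnegative and sum to $2x_+$. Also $0\le\bar y,\bar z\le1$. So $u$ is unimodal.

Suppose $u$ is termwise unimodal. Set all other inputs to $0$, and group the terms into a unimodal lattice in $(x,y)$ and a unimodal lattice in $(x,z)$. These must have the form
$$f(x)\bar y-W(x)\qquad\text{and}\qquad g(x)\bar z-2x_++W(x)$$
for a one-input lattice $W$. Take $1<x<2$, and let $y\uparrow n_y$ and $z\uparrow n_z$. The two radial derivatives give
$$1-xW'(x)\le0\qquad\text{and}\qquad-1+xW'(x)\le0.$$
Thus $W'(x)=1/x$ on $(1,2)$. This is impossible for a piecewise linear $W$. ∎

### A.5 Unimodal Ensembles Are Universal Approximators

**Proof of Theorem 4(a).** We smooth $f$, interpolate, and then correct the radial derivative.

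*Smoothing.* Let $\chi$ be a smooth probability density supported in $[-2\eta,-\eta]$. Write $e^yx=(e^{y_d}x_d)_d$, and define
$$g(x)=\int f(e^yx)\prod_d\chi(y_d)\,dy.$$
Coordinate scalings preserve unimodality and the additive form, so $g\in\mathcal F_H$. Also $g\to f$ uniformly as $\eta\to0$. It therefore suffices to approximate $g$ for fixed $\eta$.

The function $\tau\mapsto\int f(e^yx)\prod_d\chi(y_d-\tau_d)\,dy$ is smooth near $0$. There it equals $g(e^\tau x)$ whenever $e^\tau x$ is in the cube. Let $g_d^{(1)}(x)$ and $g_d^{(2)}(x)$ be its first and second derivatives in $\tau_d$ at $0$. They are continuous on the cube. They vanish when $x_d=0$, because $\int\chi'=\int\chi''=0$. For $x_d\ne0$,
$$x_d\partial_dg=g_d^{(1)},\qquad x_d^2\partial_d^2g=g_d^{(2)}-g_d^{(1)}.$$
Unimodality gives $\sum_dg_d^{(1)}\le0$.

Let $\omega(r)$ be the supremum of
$$|x_d\partial_dg(x)|,\qquad|x_d^2\partial_d^2g(x)|,\qquad|g(x)-g(x|_{x_d=0})|$$
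over all $d$ and all $x$ in the cube with $0<|x_d|\le r$. By uniform continuity, $\omega$ is bounded and $\omega(r)\to0$ as $r\to0$.

*Interpolation.* Let $g_n$ be the lattice that agrees with $g$ at the grid vertices. Interpolation acts term by term, so $g_n$ is an ensemble on $H$.

Fix a flag tuple $a$ and let $v=\kappa(a)$. If $a_d=0$, then $L_dg_n(a)=g_d^{(1)}(v)=0$. If the interval of $a_d$ is $\pm[k/n,(k+1)/n]$, we claim that
$$|L_dg_n(a)-g_d^{(1)}(v)|\le\epsilon_k:=\begin{cases}2\omega(1/n)&k=0,\\ \omega((k+1)/n)/k&k\ge1.\end{cases}$$
For $k=0$, each of the two terms has absolute value at most $\omega(1/n)$. For $k\ge1$, Taylor's theorem bounds the difference by
$$\frac{k+1}{n}\cdot\frac1{2n}\cdot\frac{n^2}{k^2}\,\omega\Big(\frac{k+1}n\Big)\le\epsilon_k.$$

*Correction.* Let $\xi_n$ be the even one-input lattice with $\xi_n(0)=0$ that increases by $\epsilon_k/\max(k,1)$ across $[k/n,(k+1)/n]$. For a nonzero flag $a_d$ as above, $n|v_d|\ge\max(k,1)$, so $R_{a_d}\xi_n\ge\epsilon_k$. Hence the ensemble
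$$u_n=g_n-\sum_d\xi_n(x_d)$$
satisfies $Lu_n(a)\le\sum_dg_d^{(1)}(v)\le0$, and is unimodal.

Finally, $g_n\to g$ uniformly, and dominated convergence gives
$$\|\xi_n\|_\infty\le2\omega(1/n)+\sum_{k\ge1}\frac{\omega((k+1)/n)}{k^2}\longrightarrow0.\qquad∎$$

**Proof of Theorem 4(b).** *Acyclic case.* It suffices to split any unimodal ensemble $u$ into continuous unimodal functions on the sets $E_i$. Indeed, (a) approximates $f$ by such a $u$, and (a) with $T=1$ then approximates each piece by unimodal lattices.

Take $\mu_i$ from Theorem 1, with bags $E_i$. For each real $x_d\in[-1,1]$, choose a knot interval containing it. Its two linear interpolation weights define a distribution on the flags at the ends of that interval. Let $\mathbb E_x$ denote expectation under the product of these distributions. By the proof of Lemma 1, for $0\le\tau\le1$,
$$u_i(\tau x)=u_i(0)+\int_0^\tau\mathbb E_{tx}[Lu_i]\,\frac{dt}t.$$
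Define
$$W_i(x)=\int_0^1\mathbb E_{tx}[\mu_i]\,\frac{dt}t,$$
which depends only on $x_{S_i}$.

By (8), $|\mathbb E_x[\mu_i]|=O(\|x\|_1)$, so the integrand is uniformly bounded. Both intervals at $0$ use the same flag there. So $\mathbb E_x[\mu_i]$ is continuous at $x$ unless some coordinate of $x$ is a nonzero knot. For fixed $x$, the point $tx$ has such a coordinate for only finitely many $t$. By dominated convergence, $W_i$ is continuous.

Define $\tilde u_i$ by (10). These continuous functions sum to $u$, and
$$\tilde u_i(\tau x)=u_i(0)+\int_0^\tau\mathbb E_{tx}\Big[Lu_i+\sum_{j\text{ child of }i}\mu_j-\mu_i\Big]\frac{dt}t.$$
The integrand is nonpositive by (3), so each $\tilde u_i$ is unimodal.

*Cyclic case.* Take $h$ from Lemma 5, and let $f$ be minus its Lovász extension evaluated at $x_+$:
$$f(x)=-\int_0^\infty h\big((\mathbf 1[x_d>r])_d\big)\,dr.$$
This is a sum of Lipschitz functions on the sets $E_t$. It is nonpositive and positively homogeneous, so $f\in\mathcal F_H$. It equals $-h$ on $\{0,1\}^D$.

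Let $g=\sum_tg_t(x_{E_t})$ with every $g_t$ unimodal, and suppose $\|f-g\|_\infty\le\delta$. Choose $z$ with $h(z)\ge1$. For each $t$, choose a zero $z'$ of $h$ that agrees with $z$ on $E_t$. Every term of $g$ is maximal at $0$, so
$$g_t(0)-g_t(z_{E_t})\le g(0)-g(z')\le2\delta.$$
Summing over $t$ gives
$$1\le f(0)-f(z)\le(2T+2)\delta.$$
So $f$ has distance at least $1/(2T+2)$ from every such $g$. By (a), some unimodal ensemble has distance at least $1/(4T+4)$ from all of them. ∎

## B Open Questions

Theorem 2 is a worst-case statement over architectures. It leaves open the smallest exact description of a given architecture, such as a random one. Theorem 3 assumes $s=D$, and we have not classified the case with conditional inputs. Theorem 4 gives no rate of convergence. It also remains to be tested whether the larger model class improves predicted maximizers on real data.
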